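# Oracle simultaneous confidence band for the single-index link function without a consistent index estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oracle efficiency of the kernel estimator of a single-index link function is known when the coefficient vector is estimated at the rate $n^{-1/2}$. No estimator does this uniformly over smooth links, because a nearly flat link carries almost no information about the coefficients. We show that the oracle simultaneous confidence band is nevertheless attainable. We assume a link with bounded Lipschitz derivative, errors with three moments, regular two-dimensional projections of the predictor, a sign normalization, and an undersmoothing bandwidth $h$ with $nh^3$ growing polynomially. A plug-in estimator is constructed whose maximal deviation has the oracle Gumbel limit uniformly over all such links, constants included. Its band has asymptotically exact coverage and asymptotically no larger area than the oracle band. With $d$ predictors, at most $s$ of them active, this holds if $nh^5\{s\log(dn)\}^4/\log^5n\to0$, which is automatic for fixed $d$. If the same quantity tends to infinity, no uniformly valid band has area of the oracle order. The index estimator uses an exhaustive search.

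**MSC 2020 subject classifications:** Primary 62G15; secondary 62G08, 62C20.

**Keywords and phrases:** Confidence band, link function, oracle efficiency, single-index, sparsity, weak identification.

## 1. Introduction

A regression on many predictors becomes tractable when the response depends on them through one linear combination. This is the single-index model
$$Y=g(\mathbf X^\top\theta_0)+\varepsilon,\qquad E(\varepsilon|\mathbf X)=0,\quad E(\varepsilon^2|\mathbf X)=\sigma^2(\mathbf X),\tag{1.1}$$
in which the unit vector $\theta_0\in\mathbb R^d$ and the link function $g$ are both unknown. An oracle who knew $\theta_0$ would smooth $Y$ against $\mathbf X^\top\theta_0$, obtaining a kernel estimator $\tilde g$ and a simultaneous confidence band (SCB) of the type in [2]. The question is whether the statistician can do as well.

Gu and Yang [6] gave a positive answer for fixed $d$ and bounded $\mathbf X$. If $\hat\theta-\theta_0=O_p(n^{-1/2})$, the plug-in estimator is uniformly within $O_p(n^{-1/2})$ of $\tilde g$, and so shares its SCB. The bands of [12], and those of [3] for longitudinal data, also rest on $\sqrt n$-consistency. The general theory of generated covariates in [14] admits slower first steps, but their error must still be smaller than the bandwidth.

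Estimators with this accuracy, such as those of [7, 18], need a nondegenerate Hessian, and the Hessian degenerates as $g$ flattens. For constant $g$, the vector $\theta_0$ is not identified at all. The existing bands therefore come with no guarantee at or near the hypothesis that the predictors have no effect. Without identification, rates for the regression function are known, see [1, 4, 5, 11], but rates do not give the limit law of the maximal deviation. There is also a real obstacle. By [11], an unknown direction costs a logarithmic factor in the pointwise risk, already for $d=2$. Link estimation with $d$ proportional to $n$, a different regime from ours, is studied in [16].

In this paper we remove the assumption on $\hat\theta$. Under the design and moment conditions of Section 2, we construct a plug-in estimator with the oracle limit law, uniformly over links with a bounded Lipschitz derivative and with no lower bound on the signal. The dimension may grow with $n$, and we find the critical growth rate, logarithmic factors included. The same estimator is asymptotically indistinguishable from $\tilde g$ as soon as $|g'|$ somewhere exceeds a threshold that tends to zero. To our knowledge, no earlier band for the link has exact oracle calibration without an identification condition.

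The idea is that the index need only be harmless, not accurate. A wrong index produces a drift, which can exceed the pointwise standard error. We choose the index so that the drift is everywhere small relative to the width of the band, and is appreciable only on a polynomially small part of the interval. The maximal deviation is then attained elsewhere. The construction borrows three ideas: pairwise comparison of directions from [5, 11], the fact that quadratic statistics detect signals below the estimation rate [8], and median-of-means comparisons from [10, 13].

Section 2 gives the assumptions and theorems. Section 3 splits the estimation error into three terms and reduces the main theorem to three propositions. Section 4 defines the estimators. The proofs are in the Appendix.

## 2. Main results

Let $(\mathbf X_i,Y_i,\varepsilon_i)$, $1\le i\le n$, be i.i.d. from (1.1). The known integers $2\le s\le d$ may depend on $n$, and $s=d$ imposes no sparsity. Put
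$$\Theta=\{\theta\in\mathbb R^d:\|\theta\|=1,\ \theta_1>0,\ \theta\text{ has at most }s\text{ nonzero entries}\},\qquad H=s\log(dn).$$
Write $U_\theta=\mathbf X^\top\theta$ and $U_{i,\theta}=\mathbf X_i^\top\theta$. Let $f_\theta$ be the density of $U_\theta$, and let $\sigma_\theta^2(u)=E\{\sigma^2(\mathbf X)|U_\theta=u\}$.

Denote by $\hat g_\theta$ the Nadaraya–Watson (NW) or local linear (LL) estimator computed from the pairs $(U_{i,\theta},Y_i)$ with kernel $K_h=h^{-1}K(\cdot/h)$. All results hold for either choice. The oracle estimator is $\tilde g=\hat g_{\theta_0}$.

Fix $L\ge2$, $\rho>0$, $c_0>0$ and an interval $I=[a_0,b_0]\subset(-\rho,\rho)$. Let $\|\cdot\|_\infty$ be the supremum norm on $I$. We assume the following.

**(C1)** *$\theta_0\in\Theta$ and $\theta_{0,1}\ge1/L$.*

**(C2)** *The orthogonal projection of $\mathbf X$ on any plane spanned by two vectors of $\Theta$ has a density $p$ such that, for all $z,y$ in the plane with $\|y\|\le\rho$ and all $\lambda\in[0,1]$,*
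$$p(z)\le Le^{-\|z\|/L},\qquad p\{(1-\lambda)z+\lambda y\}\ge p(z)/L.$$

**(C3)** *$|g'|\le L$ and $g'$ is $L$-Lipschitz on $\mathbb R$.*

**(C4)** *$\sigma^2(\mathbf X)\ge1/L$ and $E(|\varepsilon|^3|\mathbf X)\le L$. For every $\theta\in\Theta$, $f_\theta$ and $\sigma^2_\theta$ are $L$-Lipschitz on $[-\rho,\rho]$.*

**(C5)** *$K$ is a symmetric probability density, Lipschitz on $\mathbb R$ and supported on $[-1,1]$.*

**(C6)** *$nh^3\ge n^{c_0}$ for large $n$, and $nh^5\log n\to0$.*

Assumption (C1) separates $g(u)$ from $g(-u)$. Assumption (C2) holds in any dimension for centered Gaussian predictors whose covariance eigenvalues are bounded away from $0$ and $\infty$. For fixed $d$, it also holds when $\mathbf X$ is supported on a convex body whose interior contains the closed ball of radius $\rho$, with density bounded above and below there. In both cases $p$ is comparable to a log-concave function that is bounded below on the disc. The second case includes the design in condition (S) of [6], one of the conditions offered there for $\sqrt n$-consistency.

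Assumption (C6) covers all bandwidths allowed in [6]. On the other hand, once $\sqrt n$-consistency is granted, [6] needs design regularity only along $\theta_0$, only local smoothness of $g$, a continuous variance function, and slightly fewer moments.

All limits and stochastic orders below are **uniform over the laws satisfying (C1)–(C4)**. Equivalently, they hold along every sequence of such laws. Define
$$v_\theta^2(u)=\frac{\sigma_\theta^2(u)}{f_\theta(u)}\int K^2,\qquad a_n=\Big(2\log\frac{b_0-a_0}h\Big)^{1/2},\qquad d_n=a_n+a_n^{-1}\log\frac{\sqrt{C(K)}}{2\pi},$$
where $C(K)=\int K'^2/\int K^2$, and
$$e_n=\Big(\frac{\log n}{nh}\Big)^{1/2},\qquad \Delta_n=\frac{nh^5H^4}{\log^5n}.$$
The oracle error and the oracle band width are of order $e_n$.

Section 4 defines an estimator $\hat\theta$ from the first $m=o(n)$ observations. Let $\hat g$ be $\hat g_{\hat\theta}$ computed from the other $n'=n-m$ observations, and let $\hat v$ be the estimator (4.1) computed from those observations at $\hat\theta$.

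**Theorem 1.** *Suppose that (C1)–(C6) hold and $\Delta_n\to0$.*

*(a) For every $z\in\mathbb R$,*
$$P\Big[a_n\Big\{\sqrt{n'h}\,\Big\|\frac{\hat g-g}{\hat v}\Big\|_\infty-d_n\Big\}\le z\Big]\to\exp(-2e^{-z}).$$

*(b) $\int_I\hat v\le\int_Iv_{\theta_0}+o_p(1)$.*

*(c) If also $\|g'\|_\infty\ge c\{\log n/(nh^3)\}^{1/2}$ for a fixed $c>0$, then*
$$\|\hat g-\tilde g\|_\infty/\|\tilde g-g\|_\infty=o_p(1),\qquad\|\hat v-v_{\theta_0}\|_\infty=o_p(1).$$

**Corollary 1.** *Suppose that (C1)–(C6) hold and $\Delta_n\to0$. For $\alpha\in(0,1)$, the band*
$$\hat g(u)\pm\hat v(u)(n'h)^{-1/2}\Big[d_n-a_n^{-1}\log\Big\{-\frac12\log(1-\alpha)\Big\}\Big],\qquad u\in I,\tag{2.1}$$
*covers $g$ with probability tending uniformly to $1-\alpha$. Its area is at most $1+o_p(1)$ times that of the oracle band, which has $\tilde g,v_{\theta_0},n$ in place of $\hat g,\hat v,n'$.*

For fixed $d$, (C6) implies $\Delta_n\to0$. For $h=n^{-a}$ with $1/5<a<1/3$, the condition reads $s\log(dn)=o(n^{(5a-1)/4}\log^{5/4}n)$. The next theorem shows that this order is critical for every procedure.

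**Theorem 2.** *Let $\varepsilon\sim N(0,1)$ be independent of $\mathbf X$, and let $\mathbf X$ have any known law satisfying (C2) and (C4). Suppose that (C6) holds and $\Delta_n\to\infty$, and fix $\alpha<1/2$. There is a sequence $M_n\to\infty$ with the following properties, where $(\theta_0,g)$ ranges over (C1) and (C3).*

*(a) Every estimator $\check g$ satisfies $\liminf_n\sup_{\theta_0,g}P(\|\check g-g\|_\infty\ge M_ne_n)\ge1/2$.*

*(b) Every band on $I$ with uniform asymptotic coverage at least $1-\alpha$ satisfies $\liminf_nP(\text{area}\ge M_ne_n)\ge1/2-\alpha$ when $g\equiv0$.*

When an accurate index estimator is available, the sample need not be split.

**Theorem 3.** *Suppose that (C1)–(C6) hold and $H\log n=O(n^{2/3}h^2)$. Then the full-sample estimators satisfy*
$$\sup_{\theta\in\Theta}\frac{\|\hat g_\theta-\tilde g\|_\infty}{\|\theta-\theta_0\|+n^{-1}}=O_p(1).$$

Thus any $\Theta$-valued estimator with rate $r_n\ge n^{-1}$ gives a plug-in estimator within $O_p(r_n)$ of $\tilde g$. Fixed $d$ and $r_n=n^{-1/2}$ give the conclusion of Theorem 1 in [6]. Theorem 3 is close in spirit to the expansions in [12, 14], and Theorems 1 and 2 are our main contribution.

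**Remark 1.** Theorem 1(a) has no pointwise counterpart in general. For fixed $d$, the construction in Section A.6 shows that every estimator has a worst-case error of order at least $(\log n/n)^{2/5}$ at any prescribed point, in agreement with [11]. This is of larger order than $(nh)^{-1/2}$ when $nh^5\log^4n\to\infty$, as for the bandwidth $h\asymp n^{-1/5}\log^{-1/4}n$ recommended in [6]. For such bandwidths, pointwise intervals of oracle length cannot be uniformly valid, while the simultaneous band can.

## 3. Decomposition

For nonrandom $\theta\in\Theta$, write $\hat g_\theta(u)=\sum_iw_i(u)Y_i$ and $D_i=g(U_{i,\theta_0})-g(U_{i,\theta})$. The weights sum to one, so
$$\hat g_\theta-g=B_\theta+V_\theta+\Gamma_\theta,\tag{3.1}$$
with bias, noise and drift terms
$$B_\theta(u)=\sum_iw_i(u)\{g(U_{i,\theta})-g(u)\},\quad V_\theta(u)=\sum_iw_i(u)\varepsilon_i,\quad\Gamma_\theta(u)=\sum_iw_i(u)D_i.$$
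The first two terms behave as in univariate regression, whatever $\theta$ is. For a Wiener process $W$, put
$$Z_n(u)=\Big(h\int K^2\Big)^{-1/2}\int K\Big(\frac{x-u}h\Big)dW(x).$$

**Proposition 1.** *Under (C1)–(C6), for nonrandom $\theta=\theta_n\in\Theta$, $\|B_\theta\|_\infty=O_p(h^2)$. On a suitable probability space, $\|\sqrt{nh}\,V_\theta/v_\theta-Z_n\|_\infty=O_p(n^{-c})$ for some $c>0$.*

Let $\delta=\{\rho-\max(|a_0|,|b_0|)\}/5$ and $J=[-\rho+3\delta,\rho-3\delta]$. The drift is governed by
$$\omega(x)=\sup_{u,u'\in J,\ |u-u'|\le x}|g(u)-g(u')|,\qquad R(\theta)=E\operatorname{Var}\{g(U_{\theta_0})|U_\theta\}.$$

**Proposition 2.** *Under (C1)–(C6), let nonrandom $\theta=\theta_n\in\Theta$ satisfy, for some $c>0$,*
$$\omega(\|\theta-\theta_0\|)=o(e_n),\qquad nhR(\theta)=O(n^{-c}).\tag{3.2}$$
*Then $\sqrt{nh}\,\|(\hat g_\theta-g)/v_\theta\|_\infty=\|Z_n\|_\infty+o_p(a_n^{-1})$.*

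Condition (3.2) takes the place of $\sqrt n$-consistency. It does not force $\theta$ to approach $\theta_0$, and it can be met for every link.

**Proposition 3.** *Under (C1)–(C6) and $\Delta_n\to0$, there is a constant $C$ such that, with probability tending to one,*
$$\omega(\|\hat\theta-\theta_0\|)\le C\Delta_n^{3/100}e_n,\qquad nhR(\hat\theta)\le n^{-1/100},\qquad\int_Iv_{\hat\theta}\le\int_Iv_{\theta_0}+o(1).$$

## 4. Implementation

The procedure uses $s$, $\rho$, $I$, $K$ and $h$. It does not use $L$ or the law of $\mathbf X$.

*Variance estimation.* Given $k$ observations and $\theta\in\Theta$, put $w=k^{-1/6}$. Let $k_u$ be the number of observations with $|U_{i,\theta}-u|\le w$, and let $\hat\sigma^2_\theta(u)$ be the empirical variance of their responses. Set
$$\hat v_\theta^2(u)=\frac{2kw}{k_u}\,\hat\sigma_\theta^2(u)\int K^2,\tag{4.1}$$
with value zero if $k_u=0$.

*Grouping.* Let $G$ be the least odd integer with $G\ge20H$, and put
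$$\gamma=\max(\Delta_n^{1/20},1/\log n),\qquad\ell=\lfloor(\gamma n/G)^{1/6}\rfloor,\qquad N=\ell^6,\qquad m=GN.$$
Divide the first $m\le\gamma n$ observations into $G$ groups of size $N$. Let $\mathcal N$ be a maximal $n^{-2}$-separated subset of $\Theta$, so that $|\mathcal N|\le d^s(3n^2)^s\le e^{3H}$. In each group, compute the following three statistics.

1. *A shift contrast.* For distinct $\theta,\vartheta\in\mathcal N$, work in the plane they span, and let $\theta^\perp,\vartheta^\perp$ be unit normals to them in that plane. Let $\hat F(z)$ be the response of the observation whose projected predictor is nearest to $z$. With $b=N^{-1/5}$, put
$$T(\theta,\vartheta,u,a)=\frac1{4b\delta}\int_{|z^\top\vartheta-u|\le b,\ |z^\top\vartheta^\perp|\le\delta}\{\hat F(z+a\theta^\perp)-\hat F(z)\}\,dz,$$
where $u\in J$ and $a\in[-\delta,\delta]$ run over the multiples of $1/n$.

2. *A residual sum of squares.* Order the group by $U_{i,\theta}$ and cut it into $\ell^2$ consecutive blocks of size $\ell^4$. Regress the responses jointly on the block indicators and on all continuous piecewise linear functions of $U_{i,\theta}$ with knots in $\ell^{-1}\mathbb Z$. Call the residual sum of squares $\mathrm{RSS}(\theta)$.

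3. *An area.* Compute $\int_I\hat v_\theta$ from (4.1) with $k=N$.

*Selection.* Writing med for the median over groups, put
$$T^*(\theta)=\max_{\vartheta\ne\theta,u,a}\operatorname{med}|T(\theta,\vartheta,u,a)|,\qquad Q^*(\theta)=\max_{\vartheta\in\mathcal N}\operatorname{med}\{\mathrm{RSS}(\theta)-\mathrm{RSS}(\vartheta)\}.$$
Both are nonnegative. With ties broken by a fixed rule, define
$$\hat\theta=\arg\min_{\theta\in\mathcal N}\Big[\operatorname{med}\int_I\hat v_\theta+\gamma\{N^{2/5}T^*(\theta)+N^{-0.18}Q^*(\theta)\}\Big].\tag{4.2}$$
The terms $T^*$ and $Q^*$ enforce the two parts of (3.2). The first term chooses a narrow band among the harmless directions. The band is then (2.1).

The search in (4.2) is exponential in $H$, and its constants were chosen for the proofs. We make no claim about computational efficiency or small-sample performance.

## Appendix

The positive constants $c,C$ depend only on $L,\rho,c_0,I,K$, and $n$ is large. We write $x\preceq y$ for $x\le Cy\log^Cn$. Put $J'=[-\rho+4\delta,\rho-4\delta]$. "The disc" is $\{\|z\|\le\rho\}$ in the plane under consideration.

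In the upper bounds we may assume $g(0)=0$, by location equivariance. We may also assume $\sup_{\mathbb R}|g|\preceq1$. To see this, multiply $g'$ by the trapezoidal cutoff that equals $1$ on $[-\log^2n,\log^2n]$ and $0$ at distance one from it. This leaves $g$ unchanged on $[-\rho,\rho]$ and preserves (C3) with $2L$. By (C2), it changes the data with probability $o(1)$, and changes each $\sqrt{R(\theta)}$ by at most $1/n$.

The first inequality of (C2) forces $\sup p\ge c$. The second, with $\lambda=1$, then gives $p\ge c$ on the disc. Hence $c\le f_\theta,v_\theta\le C$ on $J$. For every line $\mathcal L$ in the plane,
$$\int_{\mathcal L}\|z\|^jp\le j!\,C^{j+1},\qquad\int_{\mathcal L}1(\|z\|>x)\,p\le Ce^{-cx}.\tag{A.1}$$
If $\theta,\vartheta\in\Theta$ are distinct and $\vartheta_1\ge1/(2L)$, the sine of their angle satisfies
$$c\|\theta-\vartheta\|\le|\vartheta^\top\theta^\perp|=\tfrac12\|\theta-\vartheta\|\,\|\theta+\vartheta\|\le\|\theta-\vartheta\|.\tag{A.2}$$
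We also use $\omega(kx)\le(1+k)\omega(x)$ for $k>0$, and the following classical facts.

**Lemma 1.** *(a) Independent centered variables $\xi_i$ can be coupled with independent centered normal variables $\eta_i$ of the same variances so that $E\max_j|\sum_{i\le j}(\xi_i-\eta_i)|^3\le C\sum_iE|\xi_i|^3$.*

*(b) Under (C5) and $h\to0$, $P\{a_n(\|Z_n\|_\infty-d_n)\le z\}\to\exp(-2e^{-z})$.*

*(c) For $k$ i.i.d. pairs $(U_i,\xi_i)$ and $1\le q\le2$,*
$$E\sup_u\Big|\sum_i\big[\xi_i1(U_i\le u)-E\{\xi_i1(U_i\le u)\}\big]\Big|\le C(kE|\xi_1|^q)^{1/q}.$$

Part (a) is Sakhanenko's inequality [15], see also [17]. Part (b) is the limit theorem for the absolute maximum of a stationary Gaussian process, see the appendix of [2] or Chapters 8 and 11 of [9]. It applies because the covariance of $Z_n(h\,\cdot)$ has compact support and equals $1-C(K)x^2/2+o(x^2)$ near zero. For (c), symmetrization and Doob's inequality bound the left side by $CE(\sum\xi_i^2)^{1/2}\le CE(\sum|\xi_i|^q)^{1/q}$.

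### A.1. Three auxiliary lemmas

**Lemma 2.** *Let $\kappa$ be Lipschitz and supported in $[-2,2]$. Put $\kappa_{i,\theta}=h^{-1}\kappa\{(U_{i,\theta}-u)/h\}$ and $t_\theta=\|\theta-\theta_0\|+n^{-1}$. For nonrandom $\theta$, uniformly in $u\in I$ and with $\eta=e_n$,*
$$\frac1n\sum_i\kappa_{i,\theta}=f_\theta(u)\int\kappa+O_p(h),\qquad\frac1n\sum_i\kappa_{i,\theta}\varepsilon_i=O_p(\eta),\tag{A.3}$$
$$\frac1n\sum_i(|\kappa_{i,\theta}|+|\kappa_{i,\theta_0}|)|U_{i,\theta}-U_{i,\theta_0}|=O_p(t_\theta),\qquad\frac1n\sum_i(\kappa_{i,\theta}-\kappa_{i,\theta_0})\varepsilon_i=O_p(t_\theta\eta/h).\tag{A.4}$$
*If $H\log n=O(n^{2/3}h^2)$, these bounds hold simultaneously for all $\theta\in\Theta$ with $\eta=h$.*

*Proof.* Let $\zeta_n=n^{1/3}\log n$. With probability tending to one, $\max_i|\varepsilon_i|\le\zeta_n$. So replace $\varepsilon_i$ by $\varepsilon_i1(|\varepsilon_i|\le\zeta_n)$, whose conditional mean is $O(\zeta_n^{-2})$.

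Divide the summands of the four sums by $1$, $1$, $t_\theta$ and $t_\theta/h$, respectively. Note that $|\kappa_{i,\theta}-\kappa_{i,\theta_0}|\le Ch^{-2}|U_{i,\theta}-U_{i,\theta_0}|$, and that this difference vanishes unless one of the two indices is within $2h$ of $u$. By (A.1), each normalized summand $\xi$ satisfies
$$E|\xi|^j\le j!\,(C/h)(C\zeta_n/h)^{j-2},\qquad j\ge2.$$
The four means are $f_\theta(u)\int\kappa+O(h)$, $O(\zeta_n^{-2})$, $O(1)$ and $O(\zeta_n^{-2})$. By Bernstein's inequality, with probability at least $1-2e^{-x}$ each average is within
$$C[\{x/(nh)\}^{1/2}+\zeta_nx/(nh)]$$
of its mean. For $x=C\log n$ this is $O(e_n)=o(h)$. For $x=CH$ it is $O(h)$ under the additional condition.

Take a union bound over a grid of $u$ with mesh $n^{-2}$, and in the second case also over $\mathcal N$. In the first case, rounding $u$ costs $O_p\{(nh)^{-2}\}$, times $t_\theta$ in the third sum. In the second case, (C2) gives, simultaneously for all $\theta,\vartheta\in\Theta$,
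$$\max_i|U_{i,\theta}-U_{i,\vartheta}|\le\sqrt{2s}\max_{i,l}|X_{i,l}|\,\|\theta-\vartheta\|=O_p(H)\|\theta-\vartheta\|.$$
Rounding $(u,\theta)$ therefore costs $O_p\{H/(nh)^2\}=O_p(1/n)$, plus $O_p\{t_\theta H^2/(nh)^2\}=O_p(t_\theta)$ in the third sum. All these errors are within the stated bounds. □

The next lemma controls the drift for any $\theta$, however far from $\theta_0$.

**Lemma 3.** *Let $\theta\in\Theta$, $t=\|\theta-\theta_0\|$, $R=R(\theta)$ and $D=g(U_{\theta_0})-g(U_\theta)$. Then*
$$E\{D^21(U_\theta\in J')\}\le CR,\tag{A.5}$$
$$\sup_{u\in J'}f_\theta(u)E(|D|\mid U_\theta=u)\le C\omega(t)+C(\sqrt R+n^{-1})\log^Cn.\tag{A.6}$$

*Proof.* Assume $t>0$ and work in the plane of $\theta$ and $\theta_0$. Put $\tau=|\theta_0^\top\theta^\perp|$, so that $\tau\asymp t$ by (A.2). Let $\mu_\theta(u)=E\{g(U_{\theta_0})|U_\theta=u\}$ and $r(z)=g(z^\top\theta_0)-\mu_\theta(z^\top\theta)$. The Lebesgue integral of $r^2$ over the disc is at most $CR$, and
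$$r(z+a\theta^\perp)-r(z)=g(z^\top\theta_0+a\theta_0^\top\theta^\perp)-g(z^\top\theta_0).$$
For $|a|\le\delta$, square this and integrate over $\{z^\top\theta_0\in J,\ |z^\top\theta_0^\perp|\le\delta\}$. We obtain $\int_J\{g(u+x)-g(u)\}^2du\le CR$ for $|x|\le\delta\tau$. Telescoping gives, for every $x$,
$$\int_{J\cap(J-x)}\{g(u+x)-g(u)\}^2du\le C(1+|x|/t)^2R.\tag{A.7}$$

Now take $z=u\theta+y\theta^\perp$ with $u\in J'$ and $|y|\le\delta$, and put $x=z^\top\theta_0-u$. Then $u+x\in J$, $|x|\le\rho t$, $|dx/dy|=\tau$, and
$$\mu_\theta(u)-g(u)=g(u+x)-g(u)-r(z).$$
Integrating the square over $(u,y)$ and using (A.7) yields $\int_{J'}(\mu_\theta-g)^2\le CR$. Since $D=r+(\mu_\theta-g)(U_\theta)$, this proves (A.5).

For (A.6), we integrate $|D|p$ along the line $z^\top\theta=u$. On the part where $|z^\top\theta_0-u|\le\delta$, both indices lie in $J$, so $|D|\le(1+\|z\|)\omega(t)$. By (A.1), this part contributes at most $C\omega(t)$. The rest of the line has $\|z\|>\delta/t$ and $p$-mass at most $Ce^{-c/t}$. If $t\le\log^{-2}n$, it contributes $O(1/n)$ and we are done.

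Suppose that $t>\log^{-2}n$. Let $\bar g$ be the average of $g$ over $J$, and put $\phi=|g-\bar g|$. On the rest of the line use $|D|\le\phi(u)+\phi(z^\top\theta_0)$. The first term contributes at most $Ct^{-1}\omega(t)e^{-c/t}\le C\omega(t)$. It remains to prove
$$\int\phi(x)q(x,u)\,dx\preceq\sqrt R+n^{-1},\tag{A.8}$$
where $q(z^\top\theta_0,z^\top\theta)=p(z)/\tau$ is the joint density of $(U_{\theta_0},U_\theta)$.

Put $\pi(x)=\int_{J'}q(x,u')du'$. By (A.7), $\int_J\phi^2\le CR/t^2$. Together with (A.5), this gives
$$\int\phi^2\pi=E\{\phi^2(U_{\theta_0})1(U_\theta\in J')\}\preceq R.$$
Let $0\le x<x'$. Apply (C2) with $\lambda=1-x/x'$ to the point with index coordinates $(x',u)$ and the points $y\theta_0^\perp$, $y\in J'$. The convex combinations have first coordinate $x$, and their second coordinates fill a subinterval of $J'$ of length $\lambda\tau|J'|$. Hence
$$\pi(x)\ge c\tau(1-x/x')q(x',u).$$

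Let $M=\log^2n$. For $0<y<L/\tau$, let $x_y=\sup\{x\in[0,M]:q(x,u)>y\}$, with $\sup\emptyset=0$. The last display gives $\pi(x)\ge c\tau y(x_y-x)/M$ on $[0,x_y]$. Apply the Cauchy–Schwarz inequality on $[0,(x_y-1/n)_+]$, and use $\phi\preceq1$ on the remaining piece. This gives $\int_0^{x_y}\phi\preceq(R/y)^{1/2}+n^{-1}$. Since $q\le L/\tau$,
$$\int_0^M\phi(x)q(x,u)\,dx\le\int_0^{L/\tau}\!\!\int_0^{x_y}\phi(x)\,dx\,dy\preceq\sqrt R+n^{-1}.$$
The interval $[-M,0]$ is treated in the same way, and $|x|>M$ contributes $O(1/n)$ by (A.1). This proves (A.8). □

**Lemma 4.** *(a) For $\theta\in\Theta$, $\|f_\theta-f_{\theta_0}\|_\infty+\|v_\theta-v_{\theta_0}\|_\infty\le C\|\theta-\theta_0\|^{1/3}$.*

*(b) As $k\to\infty$, uniformly over nonrandom $\theta$ with $R(\theta)\le k^{-1/2}$, the estimator (4.1) satisfies $\|\hat v_\theta-v_\theta\|_\infty=O_p(k^{-1/6})$.*

*Proof.* (a) For $w\le\delta$, $EK_w(U_\theta-u)$ is within $Cw$ of $f_\theta(u)$, and within $C\|\theta-\theta_0\|/w^2$ of its value at $\theta_0$. The same holds for $E\{\sigma^2(\mathbf X)K_w(U_\theta-u)\}$ and $\sigma_\theta^2f_\theta$. Take $w=c\|\theta-\theta_0\|^{1/3}$.

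(b) Let $w=k^{-1/6}$ and $m_j(u)=(2w)^{-1}E\{Y^j1(|U_\theta-u|\le w)\}$ for $j=0,1,2$. Since $E|Y|^3\le C$, Lemma 1(c) with $q=3/2$ shows that the empirical versions have uniform error $O_p(k^{-1/3}/w)=O_p(w)$. Write $Y=g(U_\theta)+\varepsilon+D$. By (A.5), $w^{-1}E\{D^21(|U_\theta-u|\le w)\}\le Cw^2$. So $m_0,m_1,m_2$ are within $O(w)$ of $f_\theta$, $f_\theta g$ and $f_\theta(g^2+\sigma^2_\theta)$, which gives the claim. □

### A.2. Proof of Proposition 1

Write $U_i=U_{i,\theta}$. By (A.3), both smoothers have weights
$$w_i(u)=n^{-1}K_h(U_i-u)\{A_0(u)+A_1(u)(U_i-u)/h\},\tag{A.9}$$
where $A_0=1/f_\theta+O_p(h)$ and $A_1=O_p(h)$ uniformly. The sum $\sum_iw_i(u)(U_i-u)$ is zero for LL and $O_p(h^2)$ for NW. Hence $\|B_\theta\|_\infty=O_p(h^2)$. Also by (A.3),
$$V_\theta(u)=\frac1{nf_\theta(u)}\sum_iK_h(U_i-u)\varepsilon_i+O_p(he_n).\tag{A.10}$$

Condition on the predictors, and apply Lemma 1(a) to the errors ordered by $U_i$. This gives a Wiener process $W_0$ such that
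$$\sup_x\Big|\sum_i\varepsilon_i1(U_i\le x)-W_0\Big\{\sum_i\sigma^2(\mathbf X_i)1(U_i\le x)\Big\}\Big|=O_p(n^{1/3}).$$
Put $\lambda=\sigma_\theta^2f_\theta$. By Lemma 1(c), the argument of $W_0$ is $n\int_{-\infty}^x\lambda+O_p(n^{1/2})$ uniformly in $x$. By the modulus of continuity of $W_0$, dropping the remainder costs $O_p(n^{1/4}\sqrt{\log n})$. On $J$, the resulting process has increments $\sqrt{n\lambda}\,dW$ for a Wiener process $W$. Integration by parts now gives, uniformly on $I$,
$$\sum_iK\Big(\frac{U_i-u}h\Big)\varepsilon_i=\sqrt n\int K\Big(\frac{x-u}h\Big)\sqrt{\lambda(x)}\,dW(x)+O_p(n^{1/3}).$$

The function $x\mapsto K\{(x-u)/h\}\{\sqrt{\lambda(x)}-\sqrt{\lambda(u)}\}$ has total variation $O(h)$. So replacing $\lambda(x)$ by $\lambda(u)$ costs $O_p(\sqrt n\,h)$. With (A.10),
$$\|\sqrt{nh}\,V_\theta/v_\theta-Z_n\|_\infty=O_p\{(nh^3)^{-1/6}+h^{1/2}\}=O_p(n^{-c}).\qquad\square$$

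### A.3. Proof of Proposition 2

Partition $I$ into intervals $I_j$ of equal length in $[h/2,h]$, and let $I_j^+\subset J'$ be the $h$-neighborhood of $I_j$. Put
$$\bar D_j=(nh)^{-1/2}\sum_i|D_i|1(U_{i,\theta}\in I_j^+).$$
By (A.9), with probability tending to one, $\sqrt{nh}\,|\Gamma_\theta|\le C\bar D_j$ on $I_j$ for every $j$.

The $I_j^+$ have bounded overlap. Lemma 3, the Cauchy–Schwarz inequality and (3.2) give
$$\max_jE\bar D_j=o(a_n),\qquad\sum_j(E\bar D_j)^2\le CnR(\theta),\qquad\sum_j\operatorname{Var}\bar D_j\le CR(\theta)/h=O(n^{-1/3}).$$
The last bound implies $\max_j|\bar D_j-E\bar D_j|=O_p(n^{-1/6})$.

Let $\mathcal E$ be the union of those $I_j$ with $E\bar D_j>1/\log n$. This set is nonrandom. It consists of at most $CnR(\theta)\log^2n\le h^{-1+c'}$ intervals, for some $c'>0$. We have shown that
$$\sqrt{nh}\,\|\Gamma_\theta\|_\infty=o_p(a_n),\qquad\sqrt{nh}\sup_{I\setminus\mathcal E}|\Gamma_\theta|=o_p(a_n^{-1}).\tag{A.11}$$

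By stationarity and the Gaussian concentration inequality, $P(\sup_{I_j}|Z_n|>C+x)\le e^{-x^2/2}$. Since $a_n^2\sim2\log(1/h)$, a union bound gives $\sup_{\mathcal E}|Z_n|\le(1-c'')a_n$ with probability tending to one, for some $c''>0$. On the other hand, $\|Z_n\|_\infty/a_n\to1$ in probability by Lemma 1(b).

By (3.1), Proposition 1 and $nh^5\log n\to0$,
$$\sqrt{nh}\,(\hat g_\theta-g)/v_\theta=Z_n+\sqrt{nh}\,\Gamma_\theta/v_\theta+o_p(a_n^{-1})$$
uniformly on $I$. The first part of (A.11) shows that, with probability tending to one, deleting $\mathcal E$ changes neither the supremum norm of this process nor that of $Z_n$. On $I\setminus\mathcal E$, the two processes differ by $o_p(a_n^{-1})$. □

### A.4. Proof of Proposition 3

Assumption (C6) and $\Delta_n\to0$ give $H\le n^{1/6}$, so $N\asymp\gamma n/H$ and $N\ge n^{0.8}$. Choose $\theta_*\in\mathcal N$ within $n^{-2}$ of $\theta_0$. Put $\varrho_i=g(U_{i,\theta_0})-g(U_{i,\theta_*})$, so that $R(\theta_*)\le E\varrho_i^2\le Cn^{-4}$.

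We claim that in one group, for each fixed choice of the arguments, each of the following holds with probability at least $0.9$:

(i) $|T(\theta_*,\vartheta,u,a)|\le CN^{-2/5}$;

(ii) $|T(\theta,\theta_*,u,a)-\{g(u+a\theta_*^\top\theta^\perp)-g(u)\}|\le CN^{-2/5}$;

(iii) $\mathrm{RSS}(\theta)-\mathrm{RSS}(\theta_*)\ge NR(\theta)/4-N^{0.18}$;

(iv) $|\int_I\hat v_\theta-\int_Iv_\theta|\le CN^{-1/6}$, provided that $R(\theta)\le N^{-1/2}$.

Statement (iv) follows from Lemma 4(b).

*Proof of (i) and (ii).* In both cases the plane contains $\theta_*$. Writing $z_i$ for the projected predictors, we have $Y_i=g(z_i^\top\theta_*)+\varrho_i+\varepsilon_i$. Let $i(z)$ label the point nearest to $z$. Since $p\ge c$ on the disc, for $z,z'$ in the disc and $x\le2\rho$,
$$P(\|z_{i(z)}-z\|\ge x)\le e^{-cNx^2},\qquad P\{i(z)=i(z')\}\le2e^{-cN\|z-z'\|^2/4}.$$
The second bound holds because a common nearest point is at distance at least $\|z-z'\|/2$ from one of $z,z'$.

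Let $\psi$ be the uniform density on the rectangle defining $T$, or on its translate by $a\theta^\perp$. Both rectangles lie in the disc. The disc contains some $z_i$ with probability at least $1-e^{-cN}$, so the first bound gives $\int\psi(z)\|z_{i(z)}-z\|dz=O_p(N^{-1/2})$. The second gives
$$E\Big\{\int\psi(z)\varepsilon_{i(z)}dz\Big\}^2\le C\iint\psi(z)\psi(z')P\{i(z)=i(z')\}\,dz\,dz'\le\frac C{Nb}=CN^{-4/5}.$$
Also $\max_i|\varrho_i|=O_p(1/n)$. Therefore
$$\int\psi\hat F=\int\psi(z)g(z^\top\theta_*)\,dz+O_p(N^{-2/5}).$$
In (i) the shift is orthogonal to $\theta_*$, so the two main terms cancel. In (ii) they are the averages of $g$ over intervals of radius $b$ centered at $u+a\theta_*^\top\theta^\perp$ and at $u$. By (C3), these differ from the central values by $O(b^2)=O(N^{-2/5})$.

*Proof of (iii).* For a given direction, let $\Pi$ be the projection matrix of the regression defining RSS, and let $\Pi_0$ be the projection on the block indicators. Let $\mathcal R$ be the range of the $N$ indices, so that $E\mathcal R\le C\log n$. Then $\Pi-\Pi_0$ is a projection of rank at most $\ell\mathcal R+3$. Because the blocks have equal size, $\Pi_0-\ell^{-4}\mathbf I$ has zero diagonal. Its squared Frobenius norm is at most $\ell^2$.

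Suppose that $\mathbf Y=\mu+\xi$ where, given a $\sigma$-field that determines $\mu$ and the indices, the $\xi_i$ are independent and centered with variances $\preceq1$. With $\nu=(\mathbf I-\Pi)\mu$,
$$\mathrm{RSS}-(1-\ell^{-4})\|\xi\|^2=\|\nu\|^2+2\xi^\top\nu-\xi^\top(\Pi_0-\ell^{-4}\mathbf I)\xi-\xi^\top(\Pi-\Pi_0)\xi.$$
The first quadratic form has second moment $\preceq\ell^2$. The second is nonnegative with mean $\preceq\ell$. Moreover $2|\xi^\top\nu|\le\|\nu\|^2+(\xi^\top\nu)^2/\|\nu\|^2$, and the last ratio, read as zero if $\nu=0$, has mean $\preceq1$. Hence there is $\Xi\ge0$ with $E\Xi\preceq\ell$ such that
$$-\Xi\le\mathrm{RSS}-(1-\ell^{-4})\|\xi\|^2\le2\|\nu\|^2+\Xi.\tag{A.12}$$

For $\theta_*$, condition on all predictors and take $\xi_i=\varepsilon_i$. The difference between $g$ and its linear interpolant at the knots is bounded by $C\ell^{-2}$ and is $C\ell^{-1}$-Lipschitz. On a block whose indices have range $x$, its sum of squares about the block mean is at most
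$$C\ell^4\min(\ell^{-2},x/\ell)^2\le C\ell x.$$
Summing over blocks gives $\|\nu\|^2\le C\ell\mathcal R+2\sum_i\varrho_i^2$, which has mean $\preceq\ell$.

For $\theta$, condition on the $U_{i,\theta}$ only. Take $\xi_i=\varepsilon_i+r_i$ with $r_i=g(U_{i,\theta_0})-\mu_\theta(U_{i,\theta})$, so that $|r_i|\preceq1$. The sum $\sum_i(\xi_i^2-\varepsilon_i^2)=\sum_i(r_i^2+2r_i\varepsilon_i)$ has mean $NR(\theta)$ and variance $\preceq NR(\theta)$. By Chebyshev's inequality, it is at least $NR(\theta)/2-C\log^Cn$ with probability at least $0.99$.

Subtract the two instances of (A.12) and apply Markov's inequality. Since $\ell\log^Cn=N^{1/6}\log^Cn=o(N^{0.18})$, statement (iii) follows.

*Passing to medians.* By Hoeffding's inequality, any one of these statements fails in half or more of the groups with probability at most $e^{-0.32G}\le e^{-6H}$. There are at most $Cn^2|\mathcal N|\le Ce^{4H}$ statements. So, with probability tending to one, each of them holds in a majority of the groups. We work on this event.

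By (i) and (iii), $T^*(\theta_*)\le CN^{-2/5}$ and $Q^*(\theta_*)\le N^{0.18}$. By (iv) and Lemma 4(a), the minimum in (4.2) is therefore at most $\int_Iv_{\theta_0}+o(1)\le C$. All three terms of the criterion are nonnegative, so
$$T^*(\hat\theta)\le CN^{-2/5}/\gamma,\qquad Q^*(\hat\theta)\le CN^{0.18}/\gamma,\qquad\operatorname{med}\int_I\hat v_{\hat\theta}\le\int_Iv_{\theta_0}+o(1).\tag{A.13}$$

By (ii), (A.2) and the Lipschitz continuity of $g$, we have $\omega(c\|\hat\theta-\theta_*\|)\le T^*(\hat\theta)+CN^{-2/5}$. Since $(H/n)^{2/5}=\Delta_n^{1/10}e_n$,
$$\omega(\|\hat\theta-\theta_0\|)\le CN^{-2/5}/\gamma\le C\gamma^{-7/5}\Delta_n^{1/10}e_n\le C\Delta_n^{3/100}e_n.$$
By (iii) and (A.13),
$$R(\hat\theta)\le CN^{-0.82}/\gamma\le Ce_n^2N^{-0.02},$$
so $nhR(\hat\theta)=o(n^{-1/100})$. In particular $R(\hat\theta)\le N^{-1/2}$, and (iv) applies at $\hat\theta$. The last part of (A.13) then bounds $\int_Iv_{\hat\theta}$ as claimed. □

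### A.5. Proof of Theorem 1 and Corollary 1

Condition on the first $m$ observations, on the event of Proposition 3. Then $\theta=\hat\theta$ is nonrandom and satisfies (3.2) with deterministic bounds. Proposition 2 holds along every such sequence, hence uniformly over these $\theta$. We apply it to the remaining $n'\sim n$ observations. Lemma 4(b) gives $\|\hat v-v_\theta\|_\infty=O_p(n^{-1/6})$. Part (a) follows from Lemma 1(b), and part (b) from Proposition 3. Together they give Corollary 1.

For (c), put $t=\|\theta-\theta_0\|$. Since $h^2=o(e_n)$,
$$ce_n/2\le h\|g'\|_\infty-Lh^2\le\omega(h).$$
If $t>0$, then $\omega(h)\le(1+h/t)\omega(t)=(1+h/t)\,o(e_n)$. Hence $t=o(h)$, and Lemma 4(a) gives the statement about $\hat v$.

Equations (3.1), (A.10) and (A.11), followed by Lemmas 2 and 4(a), give uniformly on $I$
$$\hat g(u)-g(u)=\frac1{nf_{\theta_0}(u)}\sum_{i>m}K_h(U_{i,\theta_0}-u)\varepsilon_i+o_p(e_n).$$
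Now remove the conditioning. The same expansion holds for $\tilde g-g$, with the sum over all $i$. The Bernstein argument of Lemma 2 bounds the contribution of $i\le m$ by
$$O_p\{(m/n)^{1/2}e_n+\zeta_n\log n/(nh)+\zeta_n^{-2}\}=o_p(e_n).$$
So $\|\hat g-\tilde g\|_\infty=o_p(e_n)$. Finally, Proposition 2 at $\theta_0$ shows that $\|\tilde g-g\|_\infty/e_n$ is bounded away from zero in probability. □

### A.6. Proof of Theorem 2

We hide a bump in an unknown direction, extending the fixed-dimensional lower bound of [11]. Assumption (C6) forces $c_0\le2/5$. Put $H_0=\min(H,n^{1/6-c_0/3})$, which tends to infinity.

There is a set $\mathcal M\subset\Theta$ with first coordinates at least $1/2$, pairwise distances at least $n^{-c_0/5}$, and $\log|\mathcal M|\ge cH_0$. To construct it, let $k=\min(s,n)-1$ and take vectors $(\sqrt{1-\|y\|^2},y)$, where $y$ is $k$-sparse and $\|y\|\le1/2$.

- If $d\le n^2$, fix the support of $y$. A volume argument gives at least $(n^{c_0/5}/2)^k$ points.
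- If $d>n^2$, form $k$ disjoint sets of $q\ge\sqrt d/2$ coordinates. Let $y$ equal $1/(2\sqrt k)$ at one coordinate of each set, and zero elsewhere. Greedy selection gives at least $(\sqrt q/2)^k$ vectors that differ pairwise in more than $k/2$ sets. Their distances are at least $1/2$.

Fix a smooth $\varphi\ge0$ supported on $[-1,1]$, with $\varphi(0)>0$ and $\varphi,|\varphi'|,|\varphi''|\le1$. For $u\in I$ and a small constant $c_1>0$, put
$$\beta=(c_1H_0/n)^{1/5},\qquad g_u(x)=\beta^2\varphi\{(x-u)/\beta\}.$$
This link satisfies (C3). Let $P_0$ be the law of the sample for $g\equiv0$, and let $\Lambda_\theta$ be the likelihood ratio of $(\theta,g_u)$ with respect to $P_0$. Then
$$E_0\Lambda_\theta\Lambda_\vartheta=\big[E\exp\{g_u(U_\theta)g_u(U_\vartheta)\}\big]^n\le\exp\{2n\beta^4P(|U_\theta-u|\le\beta,\ |U_\vartheta-u|\le\beta)\}.$$
For $\theta=\vartheta$, the exponent is at most $Cc_1H_0$. For distinct points of $\mathcal M$, (C2) and (A.2) bound it by $Cn^{1+c_0/5}\beta^6\le Cn^{-c_0/5}$. The uniform mixture $\bar P_u$ over $\mathcal M$ therefore satisfies
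$$\chi^2(\bar P_u,P_0)\le|\mathcal M|^{-1}e^{Cc_1H_0}+o(1)\to0$$
uniformly in $u$, when $c_1$ is small. So the total variation distance tends to zero.

The two hypotheses give $g(u)=0$ and $g(u)=A_n$, where $A_n=\beta^2\varphi(0)$. Every estimator thus errs at $u$ by at least $A_n/2$ with worst-case probability at least $1/2-o(1)$.

Under $P_0$, a band as in (b) contains both $0$ and $A_n$ at $u$ with probability at least $1-2\alpha-o(1)$. Hence the fraction of $I$ on which its width is at least $A_n$ has mean at least $1-2\alpha-o(1)$. That fraction is at least $1/2-\alpha$ with probability at least $1/2-\alpha-o(1)$.

It remains to check that $A_n/e_n\to\infty$, and only here is $\Delta_n\to\infty$ used. If $H_0=H$, then $A_n/e_n\asymp\Delta_n^{1/10}$. Otherwise $A_n\asymp n^{-1/3-2c_0/15}$, whereas $e_n\le n^{-1/3-c_0/6}\sqrt{\log n}$ by (C6). □

### A.7. Proof of Theorem 3

Let $\psi(x)=1$ for NW and $\psi(x)=(1,x)^\top$ for LL, and put $\psi_{i,\theta}=\psi\{(U_{i,\theta}-u)/h\}$. Then $\hat g_\theta(u)-g(u)$ is the first entry of $\mathbf S_\theta^{-1}\mathbf M_\theta$, where
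$$\mathbf S_\theta=\frac1n\sum_iK_h(U_{i,\theta}-u)\psi_{i,\theta}\psi_{i,\theta}^\top,\qquad\mathbf M_\theta=\frac1n\sum_iK_h(U_{i,\theta}-u)\psi_{i,\theta}\{Y_i-g(u)\}.$$
All bounds below hold simultaneously in $\theta$ and $u$, by the second case of Lemma 2.

By (A.3), $\mathbf S_\theta^{-1}=O_p(1)$ and $\mathbf M_{\theta_0}=O_p(h)$. The summands of $\mathbf S_\theta$ are $Ch^{-2}$-Lipschitz functions of the index, supported within $h$ of $u$. The first part of (A.4), with $\kappa\ge1_{[-1,1]}$, therefore gives $\mathbf S_\theta-\mathbf S_{\theta_0}=O_p(t_\theta/h)$.

In $\mathbf M_\theta$, write $Y_i-g(u)=\varepsilon_i+D_i+\{g(U_{i,\theta})-g(u)\}$. By (A.4), each of the three terms contributes $O_p(t_\theta)$ to $\mathbf M_\theta-\mathbf M_{\theta_0}$. For the first this is immediate. For the second, use $|D_i|\le L|U_{i,\theta}-U_{i,\theta_0}|$. For the third, note that $x\mapsto K_h(x-u)\psi\{(x-u)/h\}\{g(x)-g(u)\}$ is $Ch^{-1}$-Lipschitz and supported within $h$ of $u$. Consequently
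$$\mathbf S_\theta^{-1}\mathbf M_\theta-\mathbf S_{\theta_0}^{-1}\mathbf M_{\theta_0}=\mathbf S_\theta^{-1}(\mathbf M_\theta-\mathbf M_{\theta_0})+\mathbf S_\theta^{-1}(\mathbf S_{\theta_0}-\mathbf S_\theta)\mathbf S_{\theta_0}^{-1}\mathbf M_{\theta_0}=O_p(t_\theta).\qquad\square$$
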